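# FINDING $\epsilon$-LOCAL MINIMIZERS OF LIPSCHITZ CONCAVE PROGRAMS WITH PERTURBED RIGHT-HAND SIDES AND COSTS TAKES $n^{\Theta(\log n)}$ EVALUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the minimization of a strictly concave, continuously differentiable function with bounded gradient subject to $Ax=b,\ x\ge0$. The data are normalized, and $b$ and the linear costs undergo a random perturbation of inverse polynomial size that preserves feasibility. We prove that every randomized algorithm with local access to the objective needs $n^{\Omega(\log n)}$ evaluations to find a strictly local minimizer, whatever the distribution of the perturbation. This remains true if the algorithm may change each cost by an inverse polynomial amount $\epsilon$. For this relaxed task and a uniform perturbation of $b$, a modified Frank–Wolfe method needs only $n^{O(\log n)}$ evaluations, so the bound is tight. The matrix $A$ is not perturbed, and no bound on the curvature of the objective is assumed.

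## 1. Introduction

We are concerned with the problem

$$(P)\qquad \min\{f(x)\mid Ax=b,\ x\ge 0\},$$

where $f$ is strictly concave and continuously differentiable and $A$ is an $m\times n$ matrix. Marcotte and Wu [1] showed that Frank–Wolfe steps, supplemented by simplex pivots, reach a strictly local minimizer of $(P)$ after finitely many iterations. A related result appears in [3]. Moré and Vavasis [2] had given an efficient method for separable knapsack problems. For general $(P)$, finite termination leaves open how much work is needed.

Worst-case results on local solutions are discouraging even for indefinite quadratic programs [4], [5]. Smoothed analysis [6] asks whether such difficulties survive a small random perturbation of the data. It has given polynomial or quasi-polynomial bounds for many local search problems [7], [8], [9], and bounds for minimizing functions with Lipschitz derivatives [10]. Superpolynomial smoothed lower bounds are known for particular search procedures [11], but they do not exclude other algorithms.

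Our main result is a smoothed lower bound for $(P)$ that applies to all algorithms with local access to $f$. After $b$ and the linear costs are perturbed by at most $n^{-8}$, finding a strictly local minimizer takes $n^{\Omega(\log n)}$ evaluations. The bound persists if the answer only has to be a strictly local minimizer after a further change of at most $\epsilon=n^{-8}$ in each cost. For that task, with a uniform perturbation of $b$, we prove a matching upper bound.

The lower bound rests on one construction. A perturbation of $b$ normally destroys all fine structure of the polytope. We build a concave function, chosen before the perturbation, whose local minimizers must measure the perturbation digit by digit and cancel it. Each further digit costs a constant factor in the number of variables, so $\Theta(\log n)$ scales can be restored. The upper bound shows that no instance can do essentially better.

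Several ingredients are borrowed. Hiding random vectors so that each query reveals at most one of them is a standard device for oracle lower bounds [12], [13], [14]. The digit-by-digit measurement imitates a successive approximation converter. The upper bound uses the capped linear penalty of [15], and a union bound that weighs the number of configurations against their rank, as in [7].

Section 2 fixes the model and gives the algorithm. Section 3 proves the lower bound. Section 4 discusses the scope of the results.

## 2. Finding An $\epsilon$-Local Minimizer

Let $R(b)=\{x\mid Ax=b,\ x\ge0\}$, $n\ge3$ and $0<\sigma,\epsilon\le1$. An *instance* is a triple $(A,b,f)$ satisfying the following assumptions.

**Assumption 1** *$f$ is strictly concave and continuously differentiable on $\mathbb R^n$, and $\|\nabla f\|_\infty\le1$ on $[0,2]^n$.*

**Assumption 2** *$A$ has rank $m$ and entries in $[-1,1]$. Whenever $\|b'-b\|_\infty\le3\sigma$, the set $R(b')$ is nonempty and contained in $[0,2]^n$.*

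After the instance is fixed, random vectors $\hat b$ and $c$ with $\|\hat b-b\|_\infty\le\sigma$ and $\|c\|_\infty\le\sigma$ are drawn. The problem to be solved is

$$(\hat P)\qquad \min\{\varphi(x)=f(x)+c^Tx\mid x\in R(\hat b)\}.$$

An algorithm is given $A,\hat b,c$. An *evaluation* at any point of $\mathbb R^n$ returns the value and all existing derivatives of $f$ there.

**Notations:** $t_+=\max\{t,0\}$, and $A^L$ consists of the columns of $A$ indexed by $L$. Logarithms are binary.

**Definition 2.1** *A point is an $\epsilon$-local minimizer of $(\hat P)$ if it is a strictly local minimizer of $\varphi(x)+w^Tx$ on $R(\hat b)$ for some $w$ with $\|w\|_\infty\le\epsilon$.*

In particular, every strictly local minimizer is an $\epsilon$-local minimizer.

Fix a failure probability $\delta\in(0,1)$ and put

$$J=\lfloor\log m\rfloor+2,\qquad K=\Big\lceil\frac{250n^4}{\epsilon\sigma\delta}\Big\rceil^2,\qquad \eta=\frac{\epsilon}{2J},\qquad \beta_j=\sigma K^{-j},\qquad \tau_j=K^{1/2-j}.$$

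Note that $J\le n$. For each $j=1,\dots,J$, divide the rounds $1,\dots,K^J$ into $K^j$ consecutive *$j$-periods* of equal length.

**Algorithm I**

- Initialization. For every $j$-period draw an independent uniform vector in $[-\beta_j,\beta_j]^m$. Let $\xi_j^t$ be the vector of the $j$-period containing round $t$. Draw $\nu$ uniformly from $\{1,\dots,K^J\}$ and set
$$b^0=\hat b-\sum_j\xi_j^\nu,\qquad b^t=b^0+\sum_j\xi_j^t .$$
Take a vertex $x$ of $R(b^1)$ and set $L_1=\dots=L_J=\emptyset$.

- In each round $t=1,\dots,\nu$, perform Steps 1 and 2 twice. After round $\nu$, return $x$.

Step 1. Set $w_i=\eta\,|\{j\mid i\notin L_j\}|$. Replace $x$ by a vertex solution of $\min\{(\nabla\varphi(x)+w)^Ty\mid y\in R(b^t)\}$.

Step 2. For each $j$, add to $L_j$ every $i$ with $x_i\ge2\tau_j$, and delete from $L_j$ every $i$ with $x_i\le\tau_j/2$.

**Remark** Vertices are selected by a fixed deterministic rule. We have $b^\nu=\hat b$ and $\|b^t-b\|_\infty\le2\sigma$ for all $t$. In the analysis we let the rounds continue up to $K^J$.

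**Lemma 2.1** *If a vertex $x$ of $R(\hat b)$ minimizes $(\nabla\varphi(x)+w)^Ty$ on $R(\hat b)$ for some $w$ with $\|w\|_\infty\le\epsilon/2$, then $x$ is an $\epsilon$-local minimizer. Conversely, every $\epsilon$-local minimizer is a vertex with this property for some $w$ with $\|w\|_\infty\le\epsilon$.*

*Proof.* Add $\epsilon/2$ to $w_i$ whenever $x_i=0$. Every other feasible point has a positive coordinate outside the support of $x$, so $x$ becomes the unique solution of the linear program. The directional derivative is then bounded below by a positive constant on the unit feasible directions, and $x$ is a strictly local minimizer (compare [1, Lemma 2.3]). The converse follows from strict concavity and the first order condition. ∎

**Lemma 2.2** *The set $L_j$ changes at most $68nJ^2/(\epsilon\tau_j)$ times.*

*Proof.* Consider

$$\Psi=\varphi(x)+\eta\sum_{j}\Big(\sum_{i\notin L_j}x_i+\tau_j|L_j|\Big).$$

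Each change of $L_j$ lowers $\Psi$ by at least $\eta\tau_j/2$.

Suppose that Step 1 starts at $x\in R(b')$ and uses the right-hand side $b''$, and let $\rho=\|b''-b'\|_\infty$. If $\rho>0$, take $x'\in R(b''+\sigma(b''-b')/\rho)$, which exists by Assumption 2. The point $(\sigma x+\rho x')/(\sigma+\rho)$ lies in $R(b'')$, within $\ell_1$-distance $2n\rho/\sigma$ of $x$. Since $\varphi$ is concave and $\|\nabla\varphi+w\|_\infty\le3$, Step 1 raises $\Psi$ by at most $6n\rho/\sigma$. This also holds for $\rho=0$.

The sum of all the values $\rho$ is at most $\sum_j2\beta_jK^j=2J\sigma$, so the total increase of $\Psi$ is at most $12nJ$. Initially $\Psi\le\varphi(x)+n$. At all times $\Psi\ge\varphi(x)$, and $\varphi$ varies by at most $4n$ on $[0,2]^n$. Thus the changes of the sets lower $\Psi$ by at most $17nJ$ in total, which gives the bound. ∎

**Lemma 2.3** *Let $V\subset\mathbb R^m$ be a subspace of codimension at least $r\ge1$, and let $\xi$ be uniform in a cube of side $2\beta$ with edges parallel to the axes. Then $\xi$ is within $\ell_\infty$-distance $\rho$ of $V$ with probability at most $(m\rho/\beta)^r$.*

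*Proof.* Enlarge $V$ to codimension exactly $r$, and choose an $r\times r$ minor of maximal absolute value in a system of equations for $V$. By Cramer's rule, $r$ coordinates on $V$ are linear functions of the others, with coefficients in $[-1,1]$. Given the other coordinates of $\xi$, each of these $r$ coordinates must lie in a prescribed interval of length $2m\rho$. ∎

**Theorem 2.1** *Under Assumptions 1 and 2, let $\hat b$ be uniform in $b+[-\sigma,\sigma]^m$, and let $c$ be fixed or independent of $\hat b$. With probability at least $1-\delta$, Algorithm I returns an $\epsilon$-local minimizer of $(\hat P)$. It uses*

$$\Big(\frac{2n}{\epsilon\sigma\delta}\Big)^{O(\log 2m)}$$

*gradient evaluations and linear programs.*

*Proof.* The count follows from the definitions of $K$ and $J$. Fix $c$. Given $\nu$ and the vectors $\xi_j^t$, the vector $b^0$ is uniform in a translate of $b+[-\sigma,\sigma]^m$ by at most $2\sigma/K$ in each coordinate. At a cost of $m/K\le\delta/3$ in total variation, we may therefore assume that $b^0$ is uniform in $b+[-\sigma,\sigma]^m$ and independent of $\nu$ and the $\xi_j^t$. The run is then independent of $\nu$.

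By Lemma 2.2, the probability that some $L_j$ changes during the $j$-period containing $\nu$ is at most $68nJ^3/(\epsilon\sqrt K)\le\delta/3$.

Let $L_j^-$ be the set $L_j$ just before that period, and let $r_j=m-|L_j^-|$. We have $r_j\ge0$, since $L_j$ always lies in the support of a vertex. For $j<J$, let $E_j$ be the event that some $L\supseteq L_j^-$ satisfies the following two conditions:

- $r=m-|L|$ exceeds $r_j/2$;
- $b^\nu$ is within $\ell_\infty$-distance $2n\tau_{j+1}$ of the column space of $A^L$.

Condition on $b^0$, $\nu$ and all drawn vectors except $\xi_j^\nu$. This determines $L_j^-$. For each $r$ there are at most $n^{r_j-r}\le n^r$ sets $L$. Lemma 2.3 gives

$$\Pr(E_j)\le\sum_{r\ge1}\Big(\frac{2n^3}{\sigma\sqrt K}\Big)^r\le\frac{\delta}{3J}.$$

Suppose that none of these exceptional events occurs. Let $x$ be the first vertex computed in round $\nu$. Then

$$\{i\mid x_i\ge2\tau_j\}\subseteq L_j^-\subseteq\{i\mid x_i>\tau_j/2\}.$$

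Hence $L_j^-\subseteq L_{j+1}^-$, and $b^\nu=Ax$ is within $2n\tau_{j+1}$ of the column space of $A^{L_{j+1}^-}$. Since $E_j$ fails, $r_{j+1}\le r_j/2$. Consequently $r_J=0$, and the support of $x$ is $L_J^-$.

The second vertex computed in round $\nu$ also has this support, because $L_J$ does not change. It therefore equals $x$, and Lemma 2.1 applies. ∎

## 3. Lower Bound for The Strictly Local Minimizer

In this section $n$ is sufficiently large and $\sigma=\epsilon=n^{-8}$. Let $d$ be the largest integer with $16^{4d}\le n$, and put

$$k=2^d,\quad Q=16^d,\quad \ell_j=Q^{-j},\quad D=2Q^3,\quad \Lambda=Q^5,\quad\Delta=Q^{10},\quad W=Q^{12},\quad\theta=Q^{-17}.$$

Thus $\sigma\le Q^{-32}$. We construct a random instance in three stages: the constraints, functions that cancel the perturbation, and a function that hides the solution.

**The constraints.** The variables are partitioned into *blocks*, with one equation for each block. The *mass* $u$ of a block is the sum of its variables. Every block has a *level* $j\in\{0,\dots,d\}$, and our aim is to force $u\approx\ell_j$.

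**Definition 3.1** *A block $B$ of level $j<16$ has the equation $u=b_B$, where $b_B=\ell_j$.*

*A block $B$ of level $j\ge16$ owns $s=\lfloor(j-16)/3\rfloor+1$ further blocks, called its digits. Digit $l$, for $l=1,\dots,s$, has level $j-16-3(s-l)$ and variables $y_{l0},\dots,y_{lD}$. Put*

$$a_l=\theta\sum_iy_{li},\qquad q_l=\theta\sum_i i\,y_{li},\qquad z=u+q_1+\dots+q_s .$$

*The equation of $B$ is $z=b_B$. Let $\bar a_l=Q^{3(s-l)-1}\ell_j$ for $0\le l\le s$. The number $b_B$ is drawn uniformly from $[\bar a_0/2,\bar a_0]$, independently for different blocks.*

If digit $l$ has its intended mass, then $a_l=\bar a_l$. Also $Q^{-16}\le\bar a_0\le Q^{-14}$. Digits own further digits according to the same rule. By induction, a block of level $j$ and all its descendants comprise at most $2^j$ blocks.

For each $j=1,\dots,d$ create $k$ *gates* of level $j$. A gate consists of $k$ blocks of level $j$, each with two variables $x_i^+,x_i^-$. The vector $v\in\mathbb R^k$ of the gate is given by $v_i=x_i^+-x_i^-$. The gates and their descendants comprise at most $d8^d$ blocks and fewer than $Q^4$ variables. Put the remaining variables in one extra block of level $0$.

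Assumption 2 holds. Indeed, each block has a variable that occurs only in its own equation: $y_{l0}$ for a digit, and any variable otherwise. This gives full rank, and feasibility for every positive right-hand side. Each variable is bounded by the right-hand side of its block.

**Cancelling the perturbation.** Let $B$ have level $j\ge16$. A *word* is a sequence $r=(r_1,\dots,r_t)$ with entries in $\{0,\dots,D\}$ and length $t\in\{0,\dots,s-2\}\cup\{s\}$. Given a word, define

$$e_0=z,\qquad e_l=e_{l-1}-r_la_l\quad(1\le l\le t),$$

$$\chi_l(i)=\begin{cases}2|i-r_l|+(s-l)W(r_l-i)_+,& l\le t,\\ (D+1-i)^2,& l=t+1,\\ 0,& l>t+1,\end{cases}$$

and the affine function

$$g_r=\Delta\sum_{l=1}^{\min\{t,s-1\}}(e_l-a_l)+\theta\sum_{l=1}^s\sum_{i=0}^D\chi_l(i)y_{li}+\Lambda r_s\Big(\frac{r_sa_s}{2}-e_{s-1}+\ell_j\Big).\tag{1}$$

The last term is present only when $t=s$. Set $g_B=\min_rg_r$.

A word holds its first $t$ digits at the positions $r_l$ and pushes the next digit upward. The first sum rewards a small remainder. The last term leaves a remainder close to $\ell_j$.

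**Hiding the solution.** Take the complete $k$-ary tree of depth $d$. Number its non-root nodes $1,\dots,N$ in postorder, and give the root the number $N+1$. Then $k^d\le N\le2k^d$.

If node $t$ has depth $j$ and is the $i$th child of its parent, assign to it the $i$th gate of level $j$ and write $\ell(t)=\ell_j$. For $0\le t\le N$, let $O_t$ be the set of nodes $t'\le t$ whose parent exceeds $t$. We use three properties of the postorder.

- At each depth, the members of $O_t\cup\{t+1\}$ are siblings. These nodes therefore have distinct gates.
- $O_{t+1}$ arises from $O_t$ by adding $t+1$ and deleting its children.
- The node $t+1$ is either a leaf or the parent of $t$.

Draw independent uniform vectors $p_1,\dots,p_N\in\{-1,1\}^k$. For a gate $\Gamma$ of level $j$, put $X_\Gamma=\sum_i(|v_i|-2\ell_j)_+$. For a node $t$ with gate $\Gamma$ and vector $v$, define

$$G_t=\frac{k\ell(t)}2+X_\Gamma-p_t^Tv.$$

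For $0\le t\le N$ let

$$H_t=\sum_{t'\in O_t}G_{t'}+Q^{-2}\min\{G_{t+1},\,2k\ell(t+1)\},\tag{2}$$

where the last term is omitted for $t=N$. Finally put

$$h=\min_{0\le t\le N}H_t-\sum_\Gamma X_\Gamma,\qquad f_0=\frac h2+\sum_Bg_B .$$

Each gate occurs at most once in $H_t$, with weight at most one. Thus $h$ is concave and piecewise linear, with partial derivatives bounded by $1$ in absolute value. The same is true of $f_0$ and of all the $g_r$, with the bound $Q^{11}$.

**Definition 3.2** *Given $\hat b$, define a number $\mu_B$ for each block by induction on its level $j$. For $j<16$, let $\mu_B=\hat b_B$ and call $B$ good.*

*For $j\ge16$, let $a_l^*=\theta\mu_{B_l}$, where $B_l$ is the $l$th digit. Starting from $e_0^*=\hat b_B$, put*

$$r_l^*=\lfloor e_{l-1}^*/a_l^*\rfloor,\qquad e_l^*=e_{l-1}^*-r_l^*a_l^*\qquad(1\le l<s).$$

*Let $\kappa=(e_{s-1}^*-\ell_j)/a_s^*$, and let $r_s^*$ be an integer nearest to $\kappa$. Call $B$ good if*

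$$\frac1Q\le\frac{e_l^*}{a_l^*}\le1-\frac1Q\quad(1\le l<s),\qquad |\kappa-r_s^*|\le\frac12-\frac1Q.\tag{3}$$

*Set $\mu_B=e_{s-1}^*-r_s^*a_s^*$ if $B$ is good, and $\mu_B=\ell_j$ otherwise.*

By induction,

$$|\mu_B-\ell_j|\le\ell_j/Q,\qquad |a_l^*-\bar a_l|\le\bar a_l/Q.\tag{4}$$

For a good block, all $r_l^*$ lie in $\{0,\dots,D\}$. This follows from $e_{l-1}^*\le\frac32\bar a_{l-1}$ and $e_{s-1}^*\ge\ell_j$.

**Lemma 3.1** *For each fixed value of $\hat b-b$, all blocks are good with probability $1-o(1)$.*

*Proof.* Condition on the right-hand sides of the descendants of $B$. This fixes the $a_l^*$, while $\hat b_B$ remains uniform on an interval of length $\bar a_0/2$.

Suppose that a random variable lies in an interval of length $\lambda$ and has density at most $C/\lambda$. Its remainder modulo $a$ then has density at most $C(1+a/\lambda)/a$. Apply this successively, using (4). Each $e_l^*/a_l^*$ with $1\le l<s$, and the fractional part of $\kappa$, has density at most $(1+3Q^{-3})^d\le2$.

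Each condition in (3) thus fails with probability at most $4/Q$. The total failure probability is at most $4d^2\,8^d/Q=o(1)$. ∎

Put $\iota=Q^{-d-14}/n$.

**Definition 3.3** *A point $x\in R(\hat b)$ is settled if it minimizes $(\nabla f_0(x')+c')^Ty$ on $R(\hat b)$, where $f_0$ is differentiable at $x'$, $\|x'-x\|_\infty\le\iota$ and $\|c'\|_\infty\le\theta/4$.*

At such a point $x'$, every concave summand of $f_0$ is differentiable. For each $g_B$, fix a word that is active at $x'$. The choice of $\iota$ gives the following rule:

$(*)$ An affine piece that exceeds another piece of the same minimum by at least $Q^{-d-2}$ at $x$ is not active at $x'$.

In each active $g_r$, replace $z$ by the constant $\hat b_B$. This does not change the objective on $R(\hat b)$. Let $\pi_B$ be optimal dual multipliers for the resulting linear program.

**Lemma 3.2** *At a settled point, every block satisfies $\pi_B\le1$, and $\pi_B\ge-1$ if its mass is positive. If $B$ has digits and $y_{li}>0$, then*

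$$\chi_l(i+1)-\chi_l(i)\ge\pi_B-\tfrac12\quad\text{if } i<D,\tag{5}$$

$$\chi_l(i)-\chi_l(i-1)\le\pi_B+\tfrac12\quad\text{if } i>0.\tag{6}$$

*Proof.* After the replacement of $z$, the function $g_r$ involves only the variables of the digits of $B$. The reduced cost of $y_{li}$ is

$$\theta\big(\chi_l(i)+\lambda_l-i\pi_B\big)+c'_{li}-\pi_{B_l},\tag{7}$$

where $\lambda_l$ is independent of $i$ and $|\lambda_l|\le2d\Delta D+\Lambda D^2\le Q^{14}$. Reduced costs are nonnegative and vanish on positive variables. Comparing neighboring values of $i$ gives (5) and (6).

We claim that every variable of a block $B$ has reduced cost $\gamma-\pi_B$ with $|\gamma|\le1$, where $\gamma$ depends on the variable. The claim implies the bounds on $\pi_B$. It holds for the blocks of the gates and for the extra block.

Suppose that it holds for a block $B$ with digits. If $u>0$, then $|\pi_B|\le1$. If $u=0$, then $\hat b_B>0$ forces $y_{li}>0$ for some $l$ and some $i>0$, and (6) gives $\pi_B\ge-dW-3$. In both cases $|\pi_B|\le Q^{13}$. The terms of (7) other than $\pi_{B_l}$ are therefore bounded by $\theta(2Q^{13}D+Q^{14}+1)\le1$. This proves the claim for the digits of $B$. ∎

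**Lemma 3.3** *If all blocks are good, then at every settled point each block $B$ has mass $\mu_B$.*

*Proof.* We use induction on the level $j$. The case $j<16$ is immediate.

Let $j\ge16$. By induction $a_l=a_l^*$ at $x$, and in particular $a_l\ge Q^{-d-2}$. Let $r$ be the active word, let $t$ be its length, and write $\bar t=\min\{t,s-1\}$ and $\pi=\pi_B$. All functions below are evaluated at $x$.

By (6) and $\pi\le1$, no digit $l\le t$ has mass at a position above $r_l$. Hence

$$\omega_l:=r_la_l-q_l=\theta\sum_i(r_l-i)_+y_{li}\ge0\qquad(l\le t).$$

*(a) If $l\le\bar t$ and $r_1,\dots,r_l$ agree with $r^*$, then $\omega_l=0$.*

Otherwise (5) gives $\pi\le-(s-l)W-\frac32$, so $u=0$. Every increment of $\chi_{l'}$ with $l'>l$ exceeds $\pi+\frac12$, so (6) gives $q_{l'}=0$ for all $l'>l$. It follows that

$$\hat b_B=\sum_{l'\le l}q_{l'}\le\sum_{l'\le l}r_{l'}^*a_{l'}=\hat b_B-e_l^*,$$

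contrary to (3).

*(b) The entries $r_1,\dots,r_{\bar t}$ agree with $r^*$.*

Suppose that $l$ is the first index at which they differ. Let $r'=(r_1,\dots,r_{l-1})$ and $\omega=\omega_l+\dots+\omega_{\bar t}$. For $l\le l'\le\bar t$, part (a) gives

$$e_{l'}=u+\sum_{l''>l'}q_{l''}-(\omega_l+\dots+\omega_{l'})\ge-\omega.$$

The last term of (1), if present, is at least $-\Lambda D(e_l)_+$. Also $\sum_{l'>l}a_{l'}\le3Q^{-3}a_l$. Therefore

$$g_r-g_{r'}\ge\big[\Delta(e_l-a_l)-\Lambda D(e_l)_++(W-d\Delta)\omega\big]-(3\Delta Q^{-3}+2D^2)a_l.\tag{8}$$

If $r_l<r_l^*$, then (3) gives $e_l-a_l\ge a_l/Q$, and so $e_l\le(Q+1)(e_l-a_l)$. Since $\Lambda D(Q+1)\le\Delta/2$, the bracket in (8) is at least $\Delta a_l/(2Q)$.

If $r_l>r_l^*$, then $e_l\le-a_l/Q$. Hence $\omega\ge a_l/Q$ and $e_l-a_l\ge-(Q+1)\omega$. The bracket is at least $(W-(d+Q+1)\Delta)\omega\ge\Delta a_l/Q$.

In both cases $g_r-g_{r'}\ge(Q^9/2-3Q^7-8Q^6)a_l\ge a_l$, contrary to $(*)$.

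*(c) The active word has length $s$.*

Suppose that $t\le s-2$, and put $l=t+1$. By (a) and (b),

$$u+q_l+\dots+q_s=e_t^*.$$

We first show that digit $l$ has no mass below position $r_l^*$. Suppose that $y_{li}>0$ with $i<r_l^*$. By (5),

$$\pi\le\chi_l(i+1)-\chi_l(i)+\tfrac12\le-\tfrac52 .$$

Thus $u=0$, and (6) gives $q_{l'}=0$ for $l'>l$. Consecutive increments of $\chi_l$ differ by $2$, so (6) also excludes mass at positions $i+2$ and above in digit $l$. Hence $e_t^*=q_l\le r_l^*a_l$, contrary to (3).

It follows that

$$\theta\sum_i|i-r_l^*|\,y_{li}=q_l-r_l^*a_l\le e_l^*\le a_l .$$

Form $r'$ by appending $r_l^*$ to $r$, followed by a final $0$ if $l=s-1$. Then

$$g_{r'}-g_r\le\Delta(e_l^*-a_l)+2a_l+2D^2a_{l+1}\le(-Q^9+2+8Q^6)a_l\le-a_l,$$

again contrary to $(*)$.

*(d) The last digit.*

The last term of (1) now equals $\frac12\Lambda a_s\big((r_s-\kappa)^2-\kappa^2\big)$. If $r_s\ne r_s^*$, then by (3) replacing $r_s$ with $r_s^*$ lowers $g_r$ by at least $(\Lambda/Q-2D)a_s\ge a_s$. Thus $r_s=r_s^*$.

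Consequently $u=e_{s-1}^*-q_s=\mu_B+\omega_s>0$, and so $\pi\ge-1$. Inequality (5) now excludes mass below $r_s$ in the last digit. Hence $\omega_s=0$ and $u=\mu_B$. ∎

**Lemma 3.4** *If all blocks are good, then at every settled point the vector $v$ of the gate of node $N$ has sign pattern $p_N$.*

*Proof.* By Lemma 3.3 and (4), at both $x$ and $x'$ every $X_\Gamma$ vanishes and

$$-0.6\,k\ell(t)\le G_t\le1.6\,k\ell(t)\qquad(1\le t\le N).$$

In a neighborhood of these points each $H_t$ is affine, and $h=\min_tH_t$. Let $H_t$ be active at $x'$, and suppose that $t<N$. Write $\ell=\ell(t+1)$.

The two variables in any block of the gate of $t+1$ have identical columns in $A$. Their costs in $H_t/2$ differ by $Q^{-2}>2\|c'\|_\infty$. Hence all the mass of the block lies on the variable favored by $p_{t+1}$, and $G_{t+1}(x)\le-0.4\,k\ell$.

The node $t+1$ has at most $k$ children, each of scale $\ell/Q$. Moreover $\ell(t+2)\le Q\ell$ if $t+2\le N$. By (2),

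$$H_{t+1}(x)-H_t(x)\le k\ell\Big(-0.4(1-Q^{-2})+\frac{0.6k}{Q}+\frac{1.6}{Q}\Big)\le-\frac{k\ell}4 .$$

This contradicts $(*)$, so $t=N$. Since $N\in O_N$, the same comparison of costs applies to the gate of $N$. Its masses are positive, and the assertion follows. ∎

Call a point $x\in\mathbb R^n$ *cold for $t$* if $G_t(x)\ge k\ell(t)/4$.

**Lemma 3.5** *A fixed point is cold for $t$ with probability at least $1-e^{-k/128}$ over $p_t$. If $0\le\tau<N$ and $x$ is cold for all $t>\tau$, then within $\ell_\infty$-distance $3\iota$ of $x$,*

$$\min_{0\le t\le N}H_t=\min_{0\le t\le\tau}H_t.$$

*The right-hand side depends only on $p_1,\dots,p_{\tau+1}$.*

*Proof.* Let $\tilde v$ be obtained by truncating the entries of $v$ to $[-2\ell(t),2\ell(t)]$. Then $G_t\ge k\ell(t)/2-p_t^T\tilde v$. Hoeffding's inequality states that $\Pr(p_t^T\tilde v>\lambda)\le\exp(-\lambda^2/2\|\tilde v\|_2^2)$. Taking $\lambda=k\ell(t)/4$ proves the first assertion.

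For the second, note that $G_t\ge k\ell_d/5$ throughout the stated neighborhood, for every $t>\tau$. Given $t>\tau$, let $t'$ be the largest member of $O_t$ that is at most $\tau$, or $0$ if there is none.

Subtrees are intervals in the postorder, so $O_{t'}=O_t\cap\{1,\dots,\tau\}$. The node $t'+1$ is a leaf. Otherwise it would be the parent of $t'$, which is impossible because $t'\in O_t$ and $t'+1\le t$. Since $t\in O_t\setminus O_{t'}$, formula (2) gives

$$H_t-H_{t'}\ge k\ell_d/5-2Q^{-2}k\ell_d>0.\qquad∎$$

**Theorem 3.1** *For every sufficiently large $n$ there is an $m<n$ with the following property. Let $\sigma=\epsilon=n^{-8}$. Take any distribution of $(\hat b-b,c)$ on $[-\sigma,\sigma]^{m+n}$, and any randomized algorithm that makes at most*

$$n^{(\log n)/300}$$

*evaluations. Then there is an instance satisfying Assumptions 1 and 2, with $f$ infinitely differentiable and strongly concave, on which the algorithm returns an $\epsilon$-local minimizer of $(\hat P)$ with probability at most $1/4$. The same therefore holds for strictly local minimizers.*

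*Proof.* Draw $b$ and $p_1,\dots,p_N$ as above. Draw $\zeta$ uniformly from $[-\iota,\iota]^n$. All these choices are independent of one another and of the perturbation.

Almost surely, for each vertex $x$ of $R(\hat b)$, the piecewise linear function $f_0$ is affine near $x-\zeta$. Hence there is a constant $\rho\in(0,\iota)$ such that, with probability at least $9/10$, it is affine within $\ell_\infty$-distance $2\rho$ of all these points.

Let $f_1$ be the convolution of $f_0$ with a smooth probability density supported in $[-\rho,\rho]^n$, and put

$$f(x)=Q^{-12}f_1(x-\zeta)-Q^{-33}\|x\|_2^2 .$$

This function is infinitely differentiable and strongly concave, and satisfies Assumption 1.

Suppose that the event of probability $9/10$ occurs and that all blocks are good. By Lemma 2.1, an $\epsilon$-local minimizer $x$ is a vertex that minimizes $(\nabla f_0(x-\zeta)+c')^Ty$ on $R(\hat b)$, where

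$$c'=Q^{12}(c+w-2Q^{-33}x),\qquad\|c'\|_\infty\le3Q^{-20}\le\theta/4 .$$

Thus $x$ is settled. By Lemma 3.4, it determines $p_N$.

Now fix all random choices except $p_1,\dots,p_N$, including those of the algorithm. Since $N\ge2^{d^2}$ and $d>(\log n)/16-1$, the algorithm makes at most $N-1$ evaluations. Consider the simulated run in which the $i$th evaluation is answered as though the minimum defining $h$ ranged only over $t\le i-1$.

In this run, the $i$th evaluation point depends only on $p_1,\dots,p_{i-1}$. By Lemma 3.5, except with probability $N^2e^{-k/128}$, the $i$th point is cold for every $t\ge i$, for all $i$. In that case the simulated and true runs coincide, because $f$ near a point depends only on $f_0$ within distance $3\iota$ of it.

The output of the simulated run is independent of $p_N$. It therefore displays the sign pattern $p_N$ with probability at most $2^{-k}$. Together with Lemma 3.1, this bounds the success probability by

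$$\tfrac1{10}+o(1)+N^2e^{-k/128}+2^{-k}<\tfrac14,$$

since $N\le2^{d^2+1}$ and $k=2^d$. By averaging, some fixed choice of $b,\zeta,p_1,\dots,p_N$ satisfies the same bound. ∎

Theorems 2.1 and 3.1 give the following.

**Theorem 3.2** *Let $\sigma=\epsilon=n^{-8}$, and let $(\hat b-b,c)$ be uniform in $[-\sigma,\sigma]^{m+n}$. The least number of evaluations with which a randomized algorithm finds an $\epsilon$-local minimizer with probability at least $1/2$, on every instance with $n$ variables satisfying Assumptions 1 and 2, is $n^{\Theta(\log n)}$.*

## 4. Conclusions

For concave objectives with bounded gradient, perturbing the right-hand side and the costs does not make local minimization polynomial. This applies to the method of [1] and to every other method with local access to $f$. With a tolerance on the costs, the smoothed number of evaluations is quasi-polynomial, and it is determined up to the constant in the exponent.

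The hard functions have very large curvature, and for $\epsilon$-local minimizers this is unavoidable. Suppose that $\nabla f$ is $L$-Lipschitz with $L\ge1$, and apply unit Frank–Wolfe steps to $\varphi(x)-\epsilon\|x\|_2^2/16$. A step of length $\lambda$ gains at least $\epsilon\lambda^2/16$. Among the first $O(nL^2/\epsilon^3)$ steps, one therefore has length at most $\epsilon/(4L)$, and its endpoint satisfies the hypothesis of Lemma 2.1.

Two questions are not settled here. The lower bound covers exact strictly local minimizers, but our matching upper bound requires $\epsilon>0$. The lower bound also keeps $A$ fixed, and its proof does not cover a perturbation of every entry of $A$.
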